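# Memory versus Passes for Approximate Tiering and Undirected Minimum s–t Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to solve the flow relaxation of index tiering to relative accuracy ε in $p$ passes over an arbitrarily ordered query log. Assume $n$ pages, result sets of bounded size and polynomially bounded integer weights, and let $\alpha_p=2^p/(2^p-1)$. A randomized polynomial-time algorithm with $\tilde O(n/\varepsilon^{\alpha_p})$ bits finds one ranking of the pages that is $(1+\varepsilon)$-optimal at every storage price. The same bound holds for minimum $s$–$t$ cut and densest subgraph in weighted undirected graphs. Conversely, for a constant $C$ and $\varepsilon\le 2^{-Cp\sqrt{\log n}}$, each of the three problems needs $\min\{n^2,n/\varepsilon^{\alpha_p}\}\,2^{-Cp\sqrt{\log n}}$ bits, even to estimate the optimal value. For polynomially small ε and $p=o(\sqrt{\log n})$, the bounds agree up to a factor $n^{o(1)}$.

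## 1 Introduction

Parametric flow is a standard tool for selecting a set of objects when rewards depend on combinations of them. Leung, Quadrianto, Smola and Tsioutsiouliklis [1] applied it to web-scale tiering, where a query is served quickly only if all its result pages are cached. They asked for a solver that reads the query log a few times, stores an amount of data linear in the number of pages, and comes with a performance guarantee.

We determine how far these requirements are compatible. In one pass, a cut sparsifier gives accuracy ε with about $n/\varepsilon^2$ bits. Gradient methods use about $n$ bits, but their guarantees require polynomially many passes in $1/\varepsilon$. Neither approach says what a second or third pass is worth. For polynomially small ε, the answer is as follows, up to $n^{o(1)}$ factors and the trivial bound $n^2$ for graphs.

| passes | 1 | 2 | 3 | $p$ | from $\log\log(1/\varepsilon)$ to $o(\sqrt{\log n})$ |
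|---|---|---|---|---|---|
| bits | $n/\varepsilon^{2}$ | $n/\varepsilon^{4/3}$ | $n/\varepsilon^{8/7}$ | $n/\varepsilon^{2^p/(2^p-1)}$ | $n/\varepsilon$ |

Tiering is our running example, but the table also holds for the value of an undirected maximum flow and for densest subgraph. Both directions come from one recurrence. With $K$ bits per page, a pass can reduce the error from δ to about $\sqrt{\delta/K}$, and there are instances on which it cannot do better.

## 2 The Tiering Problem

Let $D$ be a set of $n$ pages. A query $q$ has a value $v_q$ and a result set $D_q\subseteq D$. A cache $A\subseteq D$ misses $q$ unless $D_q\subseteq A$. The relaxation of [1] replaces the capacity of the cache by a price $\lambda\ge0$ per page, and minimizes the missed value plus $\lambda|A|$.

### 2.1 Background

Sparsifiers [2] can be maintained in one pass, also for hypergraphs [3, 4], and sampling gives the same $\tilde O(n/\varepsilon^2)$ bound for densest subgraph [5]. No summary that preserves all cuts is substantially smaller [6]. For the *global* minimum cut, $\tilde O(n/\varepsilon)$ bits suffice in one pass [7]. That result uses the fact that there are only polynomially many near-optimal cuts, which fails for $s$–$t$ cuts.

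With many passes, first-order methods solve densest subgraph and matching in nearly linear memory [8, 9]. Exact flow values take $\tilde O(\sqrt n)$ passes and $\tilde O(n^{3/2})$ memory [10].

The closest algorithms to ours let an approximate flow decide what to read next. Rubinstein, Schramm and Weinberg [11] do this for exact cuts in simple unweighted graphs, with $\tilde O(n^{5/3})$ memory. Goranci et al. [12] sparsify the residual graph of an explicitly stored flow. We cannot store a flow, so we learn a rule that produces one. The analysis combines control variates [13] with the forward and reverse martingale argument of Aden-Ali et al. [14].

The closest lower bounds are the almost quadratic ones for reachability [15, 16]. They hide information in Ruzsa–Szemerédi graphs and switching networks, and we use both devices. We also borrow Hadamard encodings from cut sketching [17], the simulation of gates by flows from [18], and sparse parities from bounded-storage cryptography [19]. The bounds of [20] for exact minimum cut use very large weights. To our knowledge, neither side of the table was known for our three problems for any constant $p\ge2$.

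### 2.2 Optimization Problem

Add terminals $s,t$ to the pages. The log is a sequence of *records* $e\subseteq D\cup\{s,t\}$ with $2\le|e|\le r$. They have positive integer weights $v_e$ of total $W\le n^{O(1)}$. Let $c_e(A)=1$ if $e$ meets both $A\cup\{s\}$ and its complement, in which case $A$ *splits* $e$. Otherwise let $c_e(A)=0$. Define

$$f(A)=\sum_e v_ec_e(A),\qquad F_\lambda(A)=f(A)+\lambda|A|,\qquad \mathrm{OPT}_\lambda=\min_A F_\lambda(A).$$

Tiering is the case $e=D_q\cup\{s\}$. Undirected minimum $s$–$t$ cut is the case $r=2$, $\lambda=0$. The *density* of a nonempty vertex set in a graph is the weight of the edges inside it, divided by its size.

An algorithm reads the log $p$ times in a fixed, arbitrary order. Logarithms are binary, $\tilde O$ hides powers of $\log n$, and $\alpha_p=1/(1-2^{-p})$.

**Theorem 1** *For $p\ge1$ and $0<\varepsilon\le1/2$, there is a randomized polynomial-time algorithm with at most $p$ passes and $\tilde O(r^2n/\varepsilon^{\alpha_p})$ bits that does the following with high probability. It returns sets $A_\lambda$ that shrink as λ grows and satisfy $F_\lambda(A_\lambda)\le(1+\varepsilon)\mathrm{OPT}_\lambda$ for all $\lambda\ge0$. It also estimates every $\mathrm{OPT}_\lambda$ within $1\pm\varepsilon$. For weighted graphs, the same resources suffice to estimate the maximum density within $1\pm\varepsilon$ and to find a set attaining $1-\varepsilon$ times it.*

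**Theorem 2** *There is a constant $C$ such that the following holds for large $n$, all $p\ge1$ and $\varepsilon\le2^{-Cp\sqrt{\log n}}$. Suppose a $p$-pass algorithm estimates one of the following within $1\pm\varepsilon$ with probability $2/3$:*

*(a) the minimum $s$–$t$ cut value of a weighted undirected graph;*

*(b) $\mathrm{OPT}_\lambda$ for tiering with at most two pages per query and λ given in advance;*

*(c) the maximum density of a weighted graph.*

*Then it uses at least $\min\{n^2,n/\varepsilon^{\alpha_p}\}\,2^{-Cp\sqrt{\log n}}$ bits. In (a) and (b), the same holds for returning a $(1+\varepsilon)$-optimal set.*

The sets $A_\lambda$ are prefixes of one ranking, so Theorem 1 also covers several tiers. Up to an additive constant, the multi-tier relaxation of [1] with penalties $\pi_i$ and multipliers $\lambda_i$ is $\sum_i\pi_iF_{\lambda_i/\pi_i}(A_i)$ over $A_1\subseteq A_2\subseteq\cdots$. If the ratios $\lambda_i/\pi_i$ are non-increasing, our prefixes minimize this sum within $1+\varepsilon$.

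The next two sections give the constructions. All proofs are in the Appendix.

## 3 Hardness

We build a network whose minimum cut spells out a chosen string, although $p$ passes reveal almost nothing about that string. Throughout this section $\beta=2^{\lceil\sqrt{\log n}\rceil}$ and $p\le\frac12\sqrt{\log n}$.

### 3.1 Energies

An *energy* is a sum of terms in Boolean variables. Each term is a constant, a linear term, or an *arc* $w\,x_u(1-x_v)$ with $w\ge0$. For instance, $|x_u-x_v|$ is a sum of two arcs. The *load* of a variable is the sum of the absolute coefficients of the terms containing it.

An assignment $x^*$ *pins* a set $O$ of variables with *force* φ if

$$E(x)\ge E(x^*)+\varphi\,|\{o\in O:x_o\ne x_o^*\}|\quad\text{for all }x.$$

Its *value* is $E(x^*)$.

**Lemma 3** *Let $x^*$ pin $O$ in $E$ with force φ.*

*(a) Let $E'$ share with $E$ only variables of $O$, each of load at most φ in $E'$. Suppose that, with these fixed as in $x^*$, an assignment $x'$ pins $O'$ in $E'$ with force $\varphi'$. Then $(x^*,x')$ pins $O'$ in $E+E'$ with force $\varphi'$.*

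*(b) Adding nonnegative terms that vanish at $x^*$ preserves pinning.*

### 3.2 Storage

Let $R\le K\le N\le n$ be powers of two. We store $K$ random strings of length $N$ so that a minimum cut can read any one of them.

Take a bipartite graph on $\beta^{O(1)}N/R$ vertices that is an edge-disjoint union of $K/R$ induced matchings, each of size $N/R$ [21]. Each left vertex $u$ has *controls* $\gamma^\pm_{ub}$ for $b\in[R]$. Each right vertex $v$ has *rails* $x^\pm_{va}$ and controls $\gamma_{va}$ for $a\in[R]$.

For each edge $uv$ and each $a$, draw $\xi_{uva}\in\{\pm1\}^R$ uniformly. Let $H$ be a Hadamard matrix of order $R$, and let $U=\lceil\sqrt R\log n\rceil$. Let $X_{uva}$ be $H^\top\xi_{uva}$ with its entries clipped to $[-U,U]$. For both signs ς, the *storage* has the terms

$$\sum_b\Big[(U+\varsigma X_{uva,b})\gamma^+_{ub}+(U-\varsigma X_{uva,b})\gamma^-_{ub}\Big](1-x^\varsigma_{va})\quad\text{for each }uv,a, \tag{1}$$

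$$UR\,x^\varsigma_{va}(1-\gamma_{va})\quad\text{for each }v,a. \tag{2}$$

An *address* consists of one of the matchings and a row index $j\in[R]$. It names the $N$ bits $\xi_{uva,j}$ on that matching. The $K$ addresses name independent uniform strings.

Call the edges and vertices of the chosen matching *active*, together with their terms and rails. The address sets $\gamma^\pm_{ub}=[H_{jb}=\pm1]$ at active $u$, and sets both controls to zero at other $u$. It sets $\gamma_{va}=0$ exactly at active $v$.

**Lemma 4** *All loads are at most $3UK$. With probability $1-n^{-\omega(1)}$ no entry is clipped, and then the following holds for every address. With the controls fixed, the assignment $x^\varsigma_{va}=[\xi_{uva,j}=\varsigma]$ pins the active rails in the active terms, with force $R$ and value $N(2UR-R)$. Each control has load at most $2UR$ in the active terms. The inactive terms vanish when the inactive rails equal 1.*

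Relative to the largest load, reading takes a force of about $R/K$ and delivers a force of about $\sqrt R/K$. This is the map $\delta\mapsto\sqrt{\delta/K}$.

### 3.3 Parities

An algorithm can remember a small part of every stored string, so we output only random parities. Let $k=2\lceil\sqrt{\log n}\rceil$, $h=\lceil\log n\rceil$, $w=2^{k+2}$ and $N=\beta^5M$.

A *seed* consists of a uniform address and $M$ independent uniform tuples in $[N]^k$. Let $\mathrm{Par}\in\{0,1\}^M$ list the parities of the addressed string on these tuples. A seed is *regular* if no position is used more than $h$ times. This fails with probability at most $N/h!=n^{-\omega(1)}$.

**Lemma 5** *There is a fixed energy, the decoder, on $\beta^{O(1)}N$ variables that include the rails, new controls and $M$ outputs. Its coefficients are integers and its loads are $\beta^{O(1)}$. Rails and controls have load at most $5hw$.*

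*Each regular seed and mask $\mu\in\{0,1\}^M$ determine a setting of its controls with the following property. If the active rails are fixed as in Lemma 4, then an assignment of value $-M$, with all inactive rails equal to 1, pins the outputs to $\mu\oplus\mathrm{Par}$ with force 1.*

**Lemma 6** *Let Π be a random variable of at most $2pMK$ bits, with $(\xi,\Pi)$ independent of the seed. Then $(\mathrm{seed},\Pi,\mathrm{Par})$ is within total variation $2/\beta$ of the triple in which Par is replaced by an independent uniform string.*

### 3.4 Recursion

To encode a string $z$, we use the mask $z\oplus\mathrm{Par}$. The controls are supplied by another copy of the construction, placed later in the stream. The algorithm then learns where to look only after its last chance to look there.

In the next lemma, an algorithm is any deterministic automaton whose transitions may depend on the pass and on the position in the stream.

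**Lemma 7** *There is an integer $C_1$ with the following property. Let $0\le i\le p$, and let $K\le M$ be powers of two with $\beta^{C_1i}M\le n$. For each $z\in\{0,1\}^M$ there is a random stream of terms $\Gamma_i(z)$ on at most $\beta^{C_1i}M$ variables, including $M$ outputs. Its coefficients are multiples of $1/K$ and its loads are at most $\beta^{C_1i}K^{1-2^{-i}}$. Moreover:*

*(a) With probability at least $1-i/n$, some assignment pins the outputs to $z$ with force 1. Its value $V_i$ depends neither on $z$ nor on the random choices.*

*(b) For any $i$-pass algorithm with $MK$ bits, the laws of the sequence of end-of-pass states on $\Gamma_i(z)$ and $\Gamma_i(z')$ are within total variation $4(2^i-1)/\beta$, for all $z,z'$.*

Theorem 2 follows by comparing $z=0^M$ with $z=1^M$.

## 4 Few-Pass Algorithm

A nearly maximum flow accounts for almost all of every nearly minimum cut. The part it accounts for is a linear function of the cut, which one pass can compute exactly with $n+1$ counters. Only the small remainder has to be sampled.

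### 4.1 Sampling

We assign each record a scale $\kappa_e$. The *κ-trace* of $A$ lists the records of scale κ that $A$ splits, together with $A\cap e$ for each of them.

**Lemma 8** *With high probability, the first pass computes in $\tilde O(n)$ bits an integer $Z=O(n\log n)$ and a description of scales $\kappa_e$. These are powers of two between $n^{-O(1)}$ and $n^{O(1)}$, and they have the following properties.*

*(a) Every pass, including the first, can draw independent samples using $\tilde O(r)$ bits each. A sample equals $e$ with probability $v_e/(\kappa_eZ)$ and is otherwise empty.*

*(b) For $\Gamma\ge1$, the sets with $f(A)\le\Gamma$ have at most $(n+2)^{8r\Gamma/\kappa}$ different κ-traces. If $\kappa>4r\Gamma$, they have only the empty trace.*

Empty samples contribute zero to every sum below.

### 4.2 Rules and Models

A *minorant* of $e$ is a function $y_e(A)=y_{e0}+\sum_{d\in A\cap e}y_{ed}$ with $0\le c_e-y_e\le2c_e$. For an ordinary edge, the net amount that a feasible unit-capacity flow sends across the cut is an example.

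A *rule* $y$ assigns a minorant to every record. Its *residual* is

$$R_y(A)=\sum_ev_e\,(c_e-y_e)(A).$$

Given a rule, a pass computes $Y=\sum_ev_ey_e$ and draws samples $e_1,\dots,e_{2T}$. For $T<j\le2T$, the $j$-th *model* is

$$f_j(A)=Y(A)+\frac Zj\sum_{a\le j}\kappa_{e_a}(c_{e_a}-y_{e_a})(A),\qquad F^j_\lambda(A)=f_j(A)+\lambda|A|.$$

It is submodular, and its expectation is $f$. Let $\eta\ge n^{-O(1)}$ be an accuracy parameter.

**Lemma 9** *A deterministic polynomial-time procedure with $\tilde O(n+rT)$ bits finds minorants $z^j_1,\dots,z^j_j$ of $e_1,\dots,e_j$ such that, for all $A$ and λ,*

$$S_j(A):=\frac Zj\sum_{a\le j}\kappa_{e_a}(c_{e_a}-z^j_a)(A)\le F^j_\lambda(A)-\min F^j_\lambda+\eta/2. \tag{3}$$

*Permuting the samples permutes the outputs. All output coefficients have a fixed common denominator $n^{O(1)}$.*

### 4.3 Extending the Flow

Lemma 9 gives a flow on the sample only. To extend it to a record $e$, we pretend that $e$ was sampled and solve again. Averaging over sample sizes defines the next rule:

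$$y'_e=\frac1T\sum_{j=T+1}^{2T}z^j_j(e_1,\dots,e_{j-1},e). \tag{4}$$

The function $Y$ is held fixed in this computation.

> **Algorithm 1** Few-pass tiering
>
> Set $\eta=\varepsilon^{\alpha_p}/110^2$ and $y=0$.
> **for** pass $1,\dots,p$ **do**
> &emsp;Evaluate $y_e$ on each record and accumulate $Y$.
> &emsp;Draw $2T$ samples and store them with their minorants.
> &emsp;Let (4) define the rule for the next pass.
> **end for**
> For each λ, return the smallest minimizer and the minimum of the last $F_\lambda^{2T}$.

**Lemma 10** *For a suitable $T=O(rn\log^3n/\eta)$, with high probability every pass satisfies, for all $A$ and $T<j\le2T$,*

$$|f_j(A)-f(A)|\le\sqrt{\eta R_y(A)f(A)}+\eta f(A), \tag{5}$$

$$R_{y'}(A)\le4\max_jS_j(A)+\eta f(A). \tag{6}$$

The proof of (6) takes no union bound over rules. This is why its error scales with $f(A)$ and not with the weight of the whole log.

### 4.4 Convergence

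Write $g_\lambda(A)=F_\lambda(A)-\mathrm{OPT}_\lambda$. Call a rule *δ-good* if $R_y(A)\le10g_\lambda(A)+\delta\,\mathrm{OPT}_\lambda$ for all $A$ and all $\lambda\ge0$. The zero rule is 1-good.

**Lemma 11** *Let $\eta\le10^{-4}$ and $\eta\le\delta\le1$. If $y$ is δ-good and (5) and (6) hold, then $y'$ is $110\sqrt{\eta\delta}$-good, and*

$$|f_j(A)-f(A)|\le\tfrac12g_\lambda(A)+13\sqrt{\eta\delta}\;\mathrm{OPT}_\lambda. \tag{7}$$

## 5 Discussion

Each further pass roughly halves the excess of the exponent over 1, and about $\log\log(1/\varepsilon)$ passes remove it. After that, no polynomial saving is possible with $o(\sqrt{\log n})$ passes. In particular, memory linear in the number of pages, a constant number of passes and polynomially small error cannot be had together in the worst case.

The results have limits. The lower bound uses weighted instances in a chosen order, and it says nothing about constant ε or shuffled logs. Algorithm 1 solves optimization problems for every record it reads, so it establishes a memory bound and is not a practical solver. Whether the same tradeoff can be reached with polylogarithmic time per record remains open.

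## References

[1] G. Leung, N. Quadrianto, A. Smola, K. Tsioutsiouliklis. Optimal web-scale tiering as a flow problem. *NIPS*, 2010.

[2] A. Benczúr, D. Karger. Approximating s–t minimum cuts in Õ(n²) time. *STOC*, 1996.

[3] R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. *SODA*, 2017.

[4] D. Kogan, R. Krauthgamer. Sketching cuts in graphs and hypergraphs. *ITCS*, 2015.

[5] A. McGregor, D. Tench, S. Vorotnikova, H. Vu. Densest subgraph in dynamic graph streams. *MFCS*, 2015.

[6] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. *ITCS*, 2016.

[7] M. Ding, A. Garces, J. Li, H. Lin, J. Nelson, V. Shah, D. Woodruff. Space complexity of minimum cut problems in single-pass streams. arXiv:2412.01143.

[8] B. Bahmani, A. Goel, K. Munagala. Efficient primal-dual graph algorithms for MapReduce. *WAW*, 2014.

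[9] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. arXiv:2011.03495.

[10] J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547.

[11] A. Rubinstein, T. Schramm, S. M. Weinberg. Computing exact minimum cuts without knowing the graph. *ITCS*, 2018.

[12] G. Goranci, M. Henzinger, H. Räcke, A. R. Sricharan. Incremental approximate maximum flow via residual graph sparsification. arXiv:2502.09105.

[13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[14] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[15] S. Assadi, R. Raz. Near-quadratic lower bounds for two-pass graph streaming algorithms. *FOCS*, 2020.

[16] L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, H. Yu. Almost optimal super-constant-pass streaming lower bounds for reachability. *STOC*, 2021.

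[17] Y. Cheng, M. Li, H. Lin, Z.-Y. Tai, D. Woodruff, J. Zhang. Tight lower bounds for directed cut sparsification and distributed min-cut. *PODS*, 2024.

[18] L. Goldschlager, R. Shaw, J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 1982.

[19] Y. Aumann, Y. Z. Ding, M. Rabin. Everlasting security in the bounded storage model. *IEEE Trans. Inf. Theory*, 2002.

[20] S. Assadi, Y. Chen, S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

[21] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[22] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.

[23] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

## Appendix A: Proofs for Section 3

### Proof of Lemma 3

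Resetting a shared variable to its value in $x^*$ changes $E'$ by at most φ. Each variable that needs resetting contributes at least φ to $E(x)-E(x^*)$. Adding the two pinning inequalities gives (a). Part (b) follows from the definition. ∎

### Proof of Lemma 4

We first recall the graph. Behrend's construction gives a set $B\subseteq[m]$ of size $N/R$ with no three-term progression, where $m\le\beta^{O(1)}N/R$. For $i\le K/R$, matching $i$ is $\{(i+b,i+2b):b\in B\}$. An edge determines $i$ and $b$. An edge from $i+b$ to $i+2b'$ requires $2b'-b\in B$, so $b=b'$. Thus the matchings are disjoint and induced.

Degrees are at most $K/R$, and opposite coefficients in (1) sum to $2U$. This gives the load bounds. By Hoeffding's inequality, each of the at most $n^2$ entries is clipped with probability at most $2e^{-(\log n)^2/2}$.

Without clipping, $\sum_bH_{jb}X_{uva,b}=R\,\xi_{uva,j}$. The active terms containing an active rail $x=x^\varsigma_{va}$ therefore sum to

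$$(UR+\varsigma R\,\xi_{uva,j})(1-x)+URx.$$

The stated value of $x$ wins by $R$, and the minima for the two signs sum to $2UR-R$.

Since the matching is induced, every inactive edge has an inactive endpoint. Either its left controls are 0 or its right rails are 1, so (1) vanishes. At inactive $v$, the term (2) vanishes because $\gamma_{va}=1$. ∎

### Proof of Lemma 5

*Routing.* A Beneš network has $O(\log n)$ columns of equally many nodes. The links between consecutive columns form disjoint copies of $K_{2,2}$. Any permutation from the first column to the last is realized by choosing a perfect matching of links in each layer.

Give each node a variable. Identify $h$ nodes of the first column with each rail, and pad the column to a power of two. A link between variables $x,x'$ receives a control γ, a new variable $g$, and the terms

$$w\Big(|x-g|+|g-x'|+2g(1-\gamma)-\tfrac12(x+x')\Big).$$

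The minimum over $g$ is $w|x-x'|-\frac w2(x+x')$ if $\gamma=1$, and $\frac w2(x+x')$ if $\gamma=0$.

Set $\gamma=1$ on the chosen links. In each layer the other links also form a perfect matching, so the linear terms cancel. What remains is $w\sum|x-x'|$ along disjoint paths. Copy the active rails along their paths, and put 1 on all other paths. This has value 0 and pins the ends of the active paths with force $w$. Each rail has load $5hw$.

For a regular seed, choose the permutation so that both rails of each of the $kM$ selected bits arrive at designated ends.

*Parity.* Each output $o$ now has $k+1$ input bits: $k$ routed bits and one mask bit. Each is available with its complement, the mask bit through two controls. Let $\ell_{a,b}$ be the variable indicating that input $a$ equals $b$. For each $\omega\in\{0,1\}^{k+1}$, add a variable $g_\omega$ and the terms

$$4\sum_ag_\omega(1-\ell_{a,\omega_a})-2g_\omega.$$

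Each input has load $2^{k+2}=w$. The indicator of the actual input pattern pins the $g_\omega$ with force 2 and value $-2$. Finally add a variable $\bar o$ and the terms

$$o+2\sum_{\omega\text{ odd}}g_\omega(1-o)\;+\;\bar o+2\sum_{\omega\text{ even}}g_\omega(1-\bar o).$$

Each $g_\omega$ has load 2 here, and $o$ is pinned to the parity with force 1 and value 1. Lemma 3(a) joins the three stages. The total value is $-M$, and the size and load bounds follow from $2^k=\beta^2$. ∎

### Proof of Lemma 6

The $K$ strings are independent, so their mutual informations with Π sum to at most $2pMK$. Let $P$ be the law of the addressed string given the address and Π. Its divergence from uniform is at most $2pM$ on average.

The negative part of $\log(2^NP(x))$ has mean at most 1. Put $\Delta=\beta(2pM+1)$. By Markov's inequality, the points with $P(x)>2^{\Delta-N}$ have average mass at most $1/\beta$. Remove them, leaving a measure $P'$ of mass $m\le1$.

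Let $Q$ be the image of $P'$ under the parities. Two strings with correlation $\rho=\langle x,x'\rangle/N$ agree on one random parity with probability $(1+\rho^k)/2$. By Cauchy–Schwarz,

$$\mathbb E\,\|Q-m\,\mathrm{Unif}\|_1^2\le2^M\,\mathbb E\|Q\|_2^2-m^2=\sum_{x,x'}P'(x)P'(x')\big[(1+\rho^k)^M-1\big].$$

Pairs with $|\rho|\le1/\beta$ contribute at most $2/n$, since $\beta^{-k}\le n^{-2}$. By Hoeffding's inequality, the other pairs contribute at most

$$2^{M+\Delta+1}e^{-N/(2\beta^2)}\le1/n,$$

since $N=\beta^5M$. The total variation is thus at most $1/\beta+\sqrt{3/n}\le2/\beta$. ∎

### Proof of Lemma 7

For $i=0$, use the term $x_o$ if $z_o=0$ and the term $1-x_o$ otherwise.

For $i\ge1$, let $R$ be the largest power of two not exceeding $K^{2^{1-i}}$, and let $N=\beta^5M$. The *head* of the stream is the storage multiplied by $5hw/R$, followed by the decoder. It depends only on ξ.

Draw a seed and put $\mu=z\oplus\mathrm{Par}$. Let $c=c(\mathrm{seed},\mu)$ be the setting of all controls, with a default value for irregular seeds. Pad $c$ to a length $M'$ that is a power of two with $M\le M'\le\beta^{O(1)}M$. The *tail* of the stream is $\Gamma_{i-1}(c)$ with fresh randomness, multiplied by $10hwU$. Its outputs are identified with the controls.

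*Size.* The head has loads at most $\beta^{O(1)}K/\sqrt R$. The tail has loads at most $\beta^{O(1)}\sqrt R\cdot\beta^{C_1(i-1)}K^{1-2^{1-i}}$. Since $\sqrt R=\Theta(K^{2^{-i}})$, the claimed load bound holds for large $C_1$. So does the bound on the number of variables. Coefficients are multiples of $1/K$ because $R$ divides $K$.

*(a)* Assume that nothing is clipped, the seed is regular, and the tail pins $c$. Together these fail with probability at most $i/n$.

Omit the inactive storage terms and fix the controls. The active rails are pinned with force $5hw$, so Lemma 3(a) attaches the decoder. In the resulting energy each control has load at most $10hwU$, so Lemma 3(a) attaches it to the tail. Lemma 3(b) restores the inactive terms. The outputs equal $\mu\oplus\mathrm{Par}=z$, and each part has a value that depends only on the parameters.

*(b)* Let $a_j$ and $b_j$ be the states after the head and after the tail in pass $j$. Let $\Pi=(a_1,b_1,\dots,b_{i-1},a_i)$.

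Given ξ, the seed and Π, the tail is distributed as for $\Gamma_{i-1}(c)$, conditioned on taking $a_j$ to $b_j$ for every $j<i$. This law depends only on $(c,\Pi)$. Hence $(b_1,\dots,b_i)$ is obtained from $(\mathrm{seed},\mu,\Pi)$ by a random map that does not depend on $z$. It suffices to compare the laws of this triple.

Let $\Pi^0$ be the corresponding transcript when the tail is built from $\Gamma_{i-1}(0)$. For fixed ξ and seed, the first $i-1$ passes form an algorithm on the tail with at most $M'K$ bits, and its end-of-pass states determine Π. By induction, replacing Π with $\Pi^0$ changes the law by at most $\zeta_{i-1}=4(2^{i-1}-1)/\beta$.

Now $(\xi,\Pi^0)$ is independent of the seed. By Lemma 6, replacing μ with a uniform string changes the law by at most $2/\beta$. The result does not depend on $z$. The distance between the laws for $z$ and $z'$ is therefore at most $2\zeta_{i-1}+4/\beta=\zeta_i$. ∎

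### Proof of Theorem 2

We may assume $p\le2\sqrt{\log n}/C$, since otherwise the claimed bound is below 1. Put $B=\beta^{C_1p}$. Let $M$ be the largest power of two not exceeding $n/(4B)$. Let $K$ be the largest power of two not exceeding $\min\{M,(360\varepsilon B^2)^{-\alpha_p}\}$. For large $C$ we have $K\ge B^2$, and $MK/2$ is at least the claimed bound.

Take $\Gamma_p(z)$ with $z=0^M$ or $z=1^M$, and append the sum of the outputs. Call this energy $E$, and pad it to $n_0=BM$ variables. With probability $1-o(1)$, its minimum is $V_p$ or $V_p+M$ respectively. Its loads are at most an integer $\Lambda\le3BK^{1/\alpha_p}$, so

$$\varepsilon\le M/(120\,n_0\Lambda). \tag{8}$$

Expand

$$E(x)=E(0)+\sum_ua_ux_u-\sum w_{uv}x_ux_v,$$

with one quadratic term per arc and $|a_u|\le\Lambda$. Each reduction below translates the quadratic terms as they arrive. It accumulates $E(0)$ and the $a_u$, and supplies the remaining records at the end of each pass. This costs $O(n_0\log n)\le MK/2$ extra bits. Multiplying by a fixed integer of size $n^{O(1)}$ makes all weights integral.

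*(a)* Use $-x_ux_v=\frac12(|x_u-x_v|-x_u-x_v)$. Represent each resulting linear coefficient by an edge to $t$ if it is positive, and by an edge to $s$ if it is negative. The cut function is $E$ plus a known constant, and the total weight is at most $3n_0\Lambda$.

*(b)* Put $\lambda=2\Lambda$. Use queries $\{u,v\}$ of value $w_{uv}$ and queries $\{u\}$ of value $\lambda-a_u$. Then $F_\lambda$ is $E$ plus a known constant, and $\mathrm{OPT}_\lambda\le2n_0\Lambda$.

In both cases, (8) shows that the estimate has error less than $M/2$, so it determines $z$. For an algorithm that returns a set, omit the appended sum. A $(1+\varepsilon)$-optimal set then agrees with $z$ on more than half of the outputs.

*(c)* Let $\theta=V_p+M/2$. Changing one variable changes $E$ by at most Λ, so $|E(0)-\theta|\le2n_0\Lambda$. Add $n_0$ variables $x'_u$, let σ be their average, and define

$$G=E(x)-E(0)+(E(0)-\theta)\sigma+\Lambda\sum_ux_u(1-x'_u)+8\Lambda n_0\,\sigma(1-\sigma).$$

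If $\sigma\ge\frac12$, then $G\ge E(x)-\theta$, with equality at $\sigma=1$. If $\sigma\le\frac12$, then $E(x)-E(0)\ge-\Lambda\sum_u x_u$ gives $G\ge(-1-2+4)\Lambda n_0\sigma\ge0$. Also $G(0)=0$. Hence $\min G$ is $-M/2$ for $z=0^M$ and is 0 for $z=1^M$.

As a multilinear polynomial, $G$ has nonpositive quadratic coefficients and linear coefficients at most $10\Lambda$. So $G$ equals $10\Lambda|A|$ minus the weight inside $A$, in a graph with loops on $2n_0$ vertices. Its maximum density is at least $10\Lambda+M/(4n_0)$ in the first case and at most $10\Lambda$ in the second. By (8), the estimate distinguishes these.

To remove the loops, take two copies of the graph and replace each pair of loops by an edge of twice the loop weight between the twins. The weight inside $A_1\cup A_2$ is at most the sum of the original weights inside $A_1$ and $A_2$, with equality when the two sets coincide. The maximum density is unchanged, and there are $4n_0\le n$ vertices.

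In all three cases, an algorithm with $MK/2$ bits would distinguish $\Gamma_p(0^M)$ from $\Gamma_p(1^M)$ with advantage $1/3-o(1)$, using $MK$ bits in total. Fixing its random choices contradicts Lemma 7(b), because $2^{p+2}/\beta=o(1)$. ∎

## Appendix B: Proofs for Section 4

### Proof of Lemma 8

Replace each record by a star centered at its least vertex, with edge weights $v_e$. Let $L$ be the Laplacian of the resulting graph plus $I/(n+2)$. Let $\rho_e$ be the maximum of $(1_u-1_v)^\top L^{-1}(1_u-1_v)$ over the star edges $uv$ of $e$. Define $\rho'_e\ge\rho_e$ in the same way from the prefix of the log ending with $e$.

Inserting $e$ multiplies the determinant of the prefix matrix by at least $1/(1-v_e\rho'_e)\ge\exp(v_e\rho'_e)$. To see this, insert the maximizing star edge last. Hence $\sum_ev_e\rho'_e=O(n\log n)$.

A spectral sparsifier of any constant accuracy can be maintained for all prefixes in $\tilde O(n)$ bits, with high probability [3]. We condition on its random choices. On arrival of $e$, it gives $\tilde\rho_e\in[\rho'_e,2\rho'_e]$. The final sparsifier determines powers of two $\kappa_e$ with $\frac14\le\kappa_e\rho_e\le1$. An iterative linear solver computes these numbers in polynomial time and $\tilde O(n)$ bits.

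*(a)* Let $Z=\lceil4\sum_ev_e\tilde\rho_e\rceil$. In the first pass, weighted reservoir sampling selects $e$ with probability $4v_e\tilde\rho_e/Z$. At the end, keep it with probability $1/(4\kappa_e\tilde\rho_e)\le1$. Later passes sample directly with weights $v_e/\kappa_e$.

*(b)* Let χ be the indicator of $A\cup\{s\}$, and let $x=L^{1/2}\chi$. Then $\|x\|^2\le(r-1)f(A)+1\le r\Gamma$. For each oriented star edge of a record of scale κ, put $a=L^{-1/2}(1_u-1_v)$. Then $\|a\|^2\le1/\kappa$ and $\langle a,x\rangle\in\{0,\pm1\}$. These inner products determine the trace.

Start from $\hat x=0$. While some $a$ has $\langle a,x-\hat x\rangle\ge\frac12$, add $\kappa a/2$ to $\hat x$. Each step reduces $\|x-\hat x\|^2$ by at least $\kappa/4$, so there are at most $4r\Gamma/\kappa$ steps. At the end, rounding $\langle a,\hat x\rangle$ recovers every inner product. The trace is thus determined by a list of at most $4r\Gamma/\kappa$ ordered pairs of distinct vertices. ∎

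### Proof of Lemma 9

Each ordering of $D$ defines a *greedy* function $z$ for $e$: the affine function that agrees with $c_e$ on all prefixes. Submodularity gives $z\le c_e$.

If $A$ does not split $e$, then $A\cap e$ is empty or equals $D\cap e$, so $z(A)=c_e(A)$. In general,

$$z(A)=c_e(\emptyset)+c_e(D)-z(D\setminus A)\ge-1.$$

So greedy functions and their convex combinations are minorants.

As each $z_a$ ranges over these convex combinations, the linear part of

$$b=Y+\frac Zj\sum_{a\le j}\kappa_{e_a}(z_a-y_{e_a})$$

ranges over the base polytope of $f_j-f_j(\emptyset)$, while $b(\emptyset)=f_j(\emptyset)$. By Fujishige's theorem [22], the point $b^*$ with minimum-norm linear part satisfies $\min_A(b^*(A)+\lambda|A|)=\min F^j_\lambda$ for every λ.

Run Frank–Wolfe on the squared norm with step sizes $2/(i+2)$. After $I$ steps, the squared distance to $b^*$ is $O(\mathrm{diam}^2/I)$ [23]. A fixed $I=n^{O(1)}$ therefore gives $\ell_1$ distance at most $\eta/2$. Since $S_j(A)=F^j_\lambda(A)-b(A)-\lambda|A|$, this proves (3).

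Each step sorts the pages by their coefficients in $b$, with ties broken by index, and takes the greedy function of every sample for that ordering. The procedure is symmetric in the samples. Greedy functions have integer coefficients, so the averages have the common denominator $I(I+1)/2$. ∎

### Proof of Lemma 10

Condition on the earlier passes. If $f(A)=0$, all residuals vanish and there is nothing to prove.

Fix a power of two $\Gamma\ge1$, a scale $\kappa\le4r\Gamma$, and the κ-trace of a set $A$ with $f(A)\le\Gamma$. For a minorant $z$ of $e$, put

$$X(e,z)=\tfrac12\,[\kappa_e=\kappa]\,(c_e-z)(A)\in[0,1].$$

This depends on $A$ only through the trace. Let $\ell=C_0(r\Gamma/\kappa)\log n$, with $C_0$ a large constant. By Lemma 8(b), events of probability $O(e^{-\ell})$ can be excluded simultaneously for all traces, scales, Γ and $j$.

For a given $A$, take the least $\Gamma\ge f(A)$. Put $\Delta=\kappa Z\ell/T$, which does not depend on κ, and let $J=O(\log n)$ be the number of scales. The choice of $T$ ensures that $8J\Delta\le\eta f(A)$.

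*Proof of (5).* The part of $R_y(A)$ at scale κ is $R_\kappa=2\kappa Z\,\mathbb E X(e,y_e)$. By Bernstein's inequality, its empirical version in model $j$ differs from it by at most $2\sqrt{R_\kappa\Delta}+2\Delta$. Summing over scales and applying Cauchy–Schwarz gives (5).

*Proof of (6).* For $T<j\le2T$, define

$$L_j=X(e_j,z^j_j),\qquad P_j=\mathbb E[L_j\mid e_1,\dots,e_{j-1}],\qquad M_j=\frac1j\sum_{a\le j}X(e_a,z^j_a).$$

Let $\mathcal G_j$ be generated by the multiset $\{e_1,\dots,e_j\}$ and by $e_{j+1},\dots,e_{2T}$. The symmetry in Lemma 9 gives $\mathbb E[L_j\mid\mathcal G_j]=M_j$. It also shows that $L_{j'}$ and $M_{j'}$ are $\mathcal G_j$-measurable for $j'>j$.

A variable $L\in[0,1]$ with mean $m$ satisfies $\mathbb Ee^{m/2-L}\le1$ and $\mathbb Ee^{L-2m}\le1$. Apply the first bound conditionally in increasing order of $j$, and the second in decreasing order. By Markov's inequality, except with probability $2e^{-\ell}$,

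$$\sum_jP_j\le2\sum_jL_j+2\ell\le4\sum_jM_j+4\ell.$$

By (4), $(2\kappa Z/T)\sum_jP_j$ is the part of $R_{y'}(A)$ at scale κ. Likewise, $2\kappa ZM_j$ is the part of $S_j(A)$ at that scale. Multiplying by $2\kappa Z/T$ and summing over scales gives (6). ∎

### Proof of Lemma 11

Write $g=g_\lambda(A)$ and $O=\mathrm{OPT}_\lambda$, so that $f(A)\le g+O$. The right side of (5) is at most

$$\sqrt{10\eta}\,g+\sqrt{11\eta gO}+\sqrt{\eta\delta}\,O+\eta(g+O).$$

Using $\sqrt{11\eta gO}\le g/4+11\eta O$ and $\eta\le\sqrt{\eta\delta}$ gives (7).

Put $\tau=13\sqrt{\eta\delta}$. By (7), $\min F^j_\lambda\ge O-\tau O$. So (3) gives

$$S_j(A)\le\tfrac32g+2\tau O+\eta/2. \tag{9}$$

If $f(A)=0$, then $R_{y'}(A)=0$. Otherwise $f(A)\ge1$, and (6) gives

$$R_{y'}(A)\le6g+8\tau O+5\eta(g+O)\le10g+110\sqrt{\eta\delta}\,O.\qquad∎$$

### Proof of Theorem 1

If $\varepsilon<1/W$, store the log. Once $2^p\ge1+\log(1/\varepsilon)$, we have $\varepsilon^{-\alpha_p}\le2/\varepsilon$. We may therefore assume $\varepsilon\ge n^{-O(1)}$ and $p=O(\log\log n)$.

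*Accuracy.* Let $\theta=110^2\eta=\varepsilon^{\alpha_p}$ and $\delta_i=\theta^{1-2^{-i}}$. Then $\delta_0=1$, $\delta_{i+1}=\sqrt{\theta\delta_i}$ and $\delta_p=\varepsilon$. By Lemma 11, the rule in pass $p$ is $\delta_{p-1}$-good. So (7) holds with $\tau=13\sqrt{\eta\delta_{p-1}}\le\varepsilon/4$.

The minimum of the model is then within $\tau\,\mathrm{OPT}_\lambda$ of $\mathrm{OPT}_\lambda$. Its minimizer satisfies $g_\lambda/2\le2\tau\,\mathrm{OPT}_\lambda$, as required. The smallest minimizers of a submodular function plus $\lambda|A|$ shrink as λ grows. They can be computed by maximum flows on the sample in $\tilde O(n+rT)$ bits.

*Resources.* We retain $Y$ and the samples from each pass. For an arriving record, we evaluate the successive rules in order, using $T$ calls to Lemma 9 for each. Samples carry their own minorants, so no further recursion is needed. All numbers have $O(\log n)$ bits. The time is polynomial, and the memory is $\tilde O(prT)=\tilde O(r^2n/\varepsilon^{\alpha_p})$.

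*Densest subgraph.* Turn each edge $uv$ into the record $\{u,v,s\}$. The weight inside $A$ is $m(A)=f(\emptyset)-f(A)$. Let ρ be the maximum density, so $\rho\ge\max\{W/n,1/2\}$.

Sample in proportion to weight, which corresponds to the single scale $\kappa=W/n$ and $Z=n$. Start with $y_e=1$. In the first pass $c_e-y_e=-[uv\subseteq A]$, so we apply Bernstein's inequality to its negative and write $R_y(A)=m(A)$. All residuals vanish at $\emptyset$ in every pass.

In the proof of Lemma 10, replace traces by the sets themselves and take $\ell=C_0|A|\log n$. Then $\Delta\le C_0\rho|A|\,n\log n/T$. So (5) and (6) hold with $\rho|A|$ in place of $f(A)$ on their right sides.

Now put $O=\rho|A|$ and $g=\rho|A|-m(A)\ge0$. The initial rule satisfies $R_y\le10g+O$. If $R_y\le10g+\delta O$, the calculation in Lemma 11 shows that $m_j(A)=f_j(\emptyset)-f_j(A)$ satisfies

$$|m_j(A)-m(A)|\le g/2+\tau O.$$

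In particular, $m_j(A)\le(1+\tau)\rho|A|$. So $\emptyset$ minimizes $F^j_\lambda$ at $\lambda=(1+\tau)\rho$, and (3) at this price gives (9). Since $O\ge\frac12$ for nonempty $A$, the same recurrence for δ follows.

After pass $p$, return a nonempty set maximizing $m_{2T}(A)/|A|$, found by maximum flows. The maximum lies in $(1\pm\tau)\rho$. The returned set therefore satisfies $(1-\tau)O\le O-g/2+\tau O$, so $g\le4\tau O\le\varepsilon\rho|A|$. Its density is at least $(1-\varepsilon)\rho$. ∎
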